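\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\X{\mathcal{X}}
\def\K{\mathcal{K}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\calH{\mathcal{H}}
\def\calE{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Metrics for Nearest Neighbor Classification:\\
Minimax Rates for Convex Classes Closed under Maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rates for nearest neighbor classification are usually derived by fixing a metric and assuming that the conditional probability function is smooth with respect to it. We start instead from a class of problems, and ask how well nearest neighbor can do in the best metric that can be chosen without looking at labels. Suppose the conditional probability is a difference of two functions from a learnable convex class that is closed under pointwise maxima and under adding constants. We show that nearest neighbor is then minimax optimal among all classifiers, up to an absolute constant, at every sample size. With weighted votes, it also attains every polynomial rate that is achievable under any individual marginal distribution. Lipschitz, convex, semiconvex and monotone functions all form classes with these closure properties. A converse shows that a class can be made smooth with respect to probability mass, in the sense of Chaudhuri and Dasgupta, only if its closure under these operations is small.
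\end{abstract}

\section{Introduction}

A binary classification problem consists of a distribution $\mu$ on an instance space $\X$ and a conditional probability function $\eta(x)=\Pr(Y=1\mid X=x)$. A classifier $h:\X\to\{0,1\}$ is judged by its \emph{excess risk} over the Bayes rule,
$$\calE(h)=\int|2\eta-1|\;1\big(h\neq 1(\eta\ge 1/2)\big)\,d\mu .$$
Given a metric on $\X$ and $n$ independent examples $(X_i,Y_i)$, the $k$-nearest neighbor ($k$-NN) classifier answers a query by a vote among the $k$ examples closest to it.

Chaudhuri and Dasgupta~\cite{CD14} showed that this rule is governed by averages over balls of prescribed mass. Write $B_p(x)$ for the smallest ball around $x$ with mass at least $p$, and $\eta(B)$ for the mean of $\eta$ over $B$. If
\begin{equation}
|\eta(B_p(x))-\eta(x)|\ \le\ Lp^{\alpha}
\label{eq:smooth}
\end{equation}
for all $x$ and $p$, then $k$-NN has excess risk $O(n^{-\alpha/(2\alpha+1)})$, and less under a margin condition. For H\"older functions and well-behaved densities on $\R^d$, this is the minimax rate.

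Condition (\ref{eq:smooth}) makes sense in every metric space, and it involves the metric only through the sets $B_p(x)$. It therefore turns the choice of metric into an optimization problem. Suppose our knowledge of $\eta$ is of a different kind: it is convex, say, or monotone in some partial order. Which metric should we use, and how large can $\alpha$ be made? Can a vote among neighbors, chosen without seeing any labels, compete with the best classifier designed for that class?

We show that the answer to the last question is yes for a large family of classes, singled out by an algebraic property: they are convex, and they contain the pointwise maximum of any two of their members.

\subsection{Previous work on rates and on the choice of metric}

Stone~\cite{S77} proved that $k$-NN and other local averaging rules are universally consistent in $\R^d$. The complete separable metric spaces in which $k$-NN has this property were recently characterized~\cite{P25}. Most results on rates keep the metric fixed. For Lipschitz $\eta$ and any boundedly supported $\mu$ in dimension $d\ge3$, Euclidean $k$-NN has excess risk $O(n^{-1/(d+2)})$~\cite{GKKW02}. Local choices of $k$ adapt to intrinsic dimension~\cite{K11}. For Lipschitz regression on an interval, rates that are optimal for a given design are known~\cite{SZ22}. The analyses that exploit a second derivative of $\eta$ also assume a smooth density~\cite{S12,CBS20}.

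Short and Fukunaga~\cite{SF81} derived an optimal local metric for a single known problem. Baxter and Bartlett~\cite{BB97} showed that, under a prior on concepts, the probability of disagreement is the best metric for 1-NN. Anava and Levy~\cite{AL16} choose the weights of the neighbors by minimizing a bound on bias plus noise for Lipschitz functions, and M\"uller and Song~\cite{MS93} recenter a smoother so that it reproduces linear functions. We know of no general criterion under which some label-independent metric makes nearest neighbor minimax optimal. The closest analogue is the theorem of Donoho, Liu and MacGibbon~\cite{DLM90} that linear estimators are nearly minimax over orthosymmetric, quadratically convex sets. Nonnegative weights are much more restrictive than linearity, as has been known since Korovkin~\cite{K60}.

Several of our tools have antecedents. The duality between Markov kernels and cones of functions closed under maxima belongs to the theory of balayage~\cite{S65,M66}, and Lemma~\ref{lem:duality} is a finite form of weak transport duality~\cite{GRST17}. Our notion of balance asks that the neighbor-selection density studied in~\cite{GPWW26} be identically one. Closure under maxima is a real-valued counterpart of closure under intersections~\cite{HSW90}. The idea of reading off hard instances from an optimal quantizer comes from work of Dereich, M\"uller-Gronbach and Ritter~\cite{DMR06} on quadrature of Lipschitz functionals.

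\subsection{Some illustrative examples}
\label{sec:examples}

A good metric need not exist, even for a very simple class. Let $X\in\{0,1\}^d$ have independent coordinates of mean $1/8$, and let $\eta(x)=x_i$ for an unknown $i$. About $\log d$ examples identify $i$. Now take any rule that averages labels with nonnegative, label-independent weights, and let $I$ be the set of coordinates at which the query equals $1$. By Chernoff bounds, with probability at least $1-(n+1)e^{-cd}$ we have $|I|\ge d/16$ and every training point has ones on at most a quarter of $I$. The vote then falls below $1/2$ for at least half of the targets $i\in I$. So every such rule needs exponentially many examples.

Next, let $\eta$ be convex and $1$-Lipschitz on a ball in $\R^d$, and let $\mu$ be arbitrary. The centroid of a Euclidean ball around $x$ can be displaced from $x$ by a constant fraction of the radius, which causes a first-order bias. Suppose we could instead give each $x$ a neighborhood whose centroid is almost exactly $x$. By Jensen's inequality, the neighborhood average could then hardly underestimate $\eta(x)$, although it might overestimate it badly. Suppose also that the neighborhoods are \emph{balanced}, meaning that a random neighbor of a random query has distribution $\mu$. Then the total overestimate equals the total underestimate, and both are small.

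The same reasoning applies to increasing functions on a partial order. It is enough to find balanced neighborhoods in which most neighbors of $x$ lie above $x$.

In the last two examples it is far from clear that large neighborhoods of the required kind exist. We will see that the only obstruction is a large family of functions in the class, each of which rises above all the others somewhere. If the class is closed under maxima, these peaks can be raised and lowered independently. The obstruction is then a lower bound for every learning algorithm.

\subsection{Results of this paper}

Let $\K$ be a convex class closed under maxima and under adding constants, and let $\eta$ be a difference of two members of $\K$.
\begin{itemize}
\item If the class is learnable, then for every $\mu$ and $n$ there is a metric in which $k$-NN, with $k$ depending on the query, is within an absolute constant of the distribution-free minimax risk.
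\item A parameter-free convex program attains the same bound with no knowledge of $\mu$. For differences of convex functions on $\R^d$ it is a second-order cone program, and its rate is $n^{-2/(d+4)}$ under every marginal.
\item For each individual $\mu$, a weighted nearest neighbor rule attains every polynomial rate that any classifier can attain. Unweighted votes lose at most a factor $\log n$.
\item A polynomial minimax rate slower than $n^{-1/3}$ forces (\ref{eq:smooth}) to hold on average, with the matching exponent, in a suitable metric. Conversely, a class that can always be made to satisfy (\ref{eq:smooth}) lies inside a class $\K$ with a polynomial minimax rate.
\item When both $\eta$ and $-\eta$ lie in $\K$, we obtain faster rates under a margin condition.
\end{itemize}

\section{Definitions and results}

Let $\X$ be any measurable space; no metric is given. The letter $C$ denotes an absolute constant unless other dependence is stated. Proofs are in the appendix.

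\subsection{Definitions}

\paragraph{Max-closed classes.} A set $\K$ of measurable functions $\X\to\R$ is \emph{max-closed} if
\begin{enumerate}
\item[(i)] it is convex, contains $0$, and is closed under adding constants;
\item[(ii)] $\max(f,f')\in\K$ whenever $f,f'\in\K$;
\item[(iii)] $\sup f-\inf f\le 1$ for all $f\in\K$.
\end{enumerate}
Together with the normalization (iii), any family of constraints of the form $f(x)\le\int f\,d\pi+c$, where $\pi$ is a probability measure and $c\ge0$, defines such a class. This covers H\"older, monotone, convex, semiconvex and subharmonic functions, and intersections of these classes.

\paragraph{The minimax risk.} The problems we consider are
$$\calH=\{\eta:\X\to[0,1]\ \mid\ \eta=f-f'\text{ for some }f,f'\in\K\}.$$
This includes all $[0,1]$-valued members of $\K$. Define
$$M_n(\mu)=\inf_{h_n}\ \sup_{\eta\in\calH}\E\,\calE(h_n),\qquad M_n=\sup_\mu M_n(\mu).$$
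The infimum is over all learning rules based on $n$ examples. They may be randomized and may know $\mu$.

\paragraph{The peak number.} For $t>0$, let $N(t)$ be the supremum of those $m$ for which there are $x_1,\dots,x_m\in\X$ and $f_1,\dots,f_m\in\K$ with
\begin{equation}
f_i(x_i)\ \ge\ f_j(x_i)+t\qquad\text{for all }i\ne j.
\label{eq:peaks}
\end{equation}
This is the form that the fat-shattering dimension~\cite{ABCH97} takes in a max-closed class. The \emph{critical scale} is
$$t_n=\sup\{t\in(0,1]\ \mid\ N(t)\ge nt^2\}.$$
Since $N\ge1$, we have $t_n\ge n^{-1/2}$. For $1$-Lipschitz functions on a metric space of diameter at most one, $N(t)$ is the packing number at distance $t$. For convex $1$-Lipschitz functions on a Euclidean ball of diameter one in $\R^d$, Lemma~\ref{lem:convex} gives
\begin{equation}
\tfrac18\,n^{-2/(d+4)}\ \le\ t_n\ \le\ 9\,n^{-2/(d+4)}.
\label{eq:convexrate}
\end{equation}

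\paragraph{Nearest neighbor rules.} In the spirit of the tie-breaking device of~\cite{CD14}, every training and test instance carries an independent uniform variable $Z\in[0,1]$. We continue to write $x$ and $\mu$ for augmented instances and their distribution. The variable $Z$ serves only to split atoms, and is unnecessary if $\mu$ has none.

Our metrics have the form $\rho(x,y)=\|\Phi(x)-\Phi(y)\|$, where $\Phi$ is a measurable map into a finite-dimensional Euclidean space. A \emph{plain} rule lets $\hat\eta(x)$ be the mean label of the $k(x)$ nearest neighbors of $x$, with ties broken by index. A \emph{weighted} rule averages the labels with weights $(r(x)-\rho(x,X_i))_+$, and sets $\hat\eta(x)=1/2$ if all the weights vanish. Both predict $h_n(x)=1(\hat\eta(x)\ge1/2)$. The functions $\Phi$, $k$ and $r$ may depend on $\K$, $\mu$ and $n$, but not on $\eta$ or on the training data.

\subsection{A general bound on the excess risk}

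\begin{Thm}
Let $\K$ be max-closed.
\begin{enumerate}
\item[(a)] For every $n$, we have $M_n\ge t_n/128$.
\item[(b)] Suppose $N(t)<\infty$ for all $t>0$. For every $\mu$ and $n$, there is a plain nearest neighbor rule with
$$\sup_{\eta\in\calH}\E\,\calE(h_n)\ \le\ Ct_n .$$
\end{enumerate}
\label{thm:general}
\end{Thm}

By (a), the hypothesis of (b) holds whenever $M_n\to0$. So if $\calH$ can be learned at all in the distribution-free sense, nearest neighbor learns it with risk at most $CM_n$. The constant does not depend on the class, the dimension or the sample size.

\subsection{A rule that does not know the marginal}

The metric in Theorem~\ref{thm:general} is not meant as a practical construction. The neighborhoods behind it, however, can be computed from the unlabeled training points. Let $X_0$ be the query. Among doubly stochastic matrices $W$ indexed by $\{0,\dots,n\}$, minimize
\begin{equation}
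\sum_{i=0}^n\bigg[\ \sup_{f\in\K}\Big(f(X_i)-\sum_jW_{ij}f(X_j)\Big)+\Big(\sum_jW_{ij}^2\Big)^{1/2}\bigg].
\label{eq:program}
\end{equation}
Predict $1$ if $\sum_{j\ge1}W_{0j}(Y_j-1/2)\ge0$. We assume that the supremum is a measurable function of the points, as it is in the examples below.

\begin{Thm}
For every max-closed $\K$, every $\mu$ and every $\eta\in\calH$, this rule has $\E\,\calE(h_n)\le56\,t_n$.
\label{thm:program}
\end{Thm}

For Lipschitz functions the supremum in (\ref{eq:program}) is the weighted mean distance from $X_i$ to its neighbors, and we get the rule of~\cite{AL16} with a constraint on column sums. For convex $1$-Lipschitz functions it is $\|X_i-\sum_jW_{ij}X_j\|$. In that case (\ref{eq:program}) is a second-order cone program whose size is polynomial in $n$ and $d$. By (\ref{eq:convexrate}), it attains the optimal rate $n^{-2/(d+4)}$ for all differences of such functions, with no assumption on $\mu$.

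\subsection{Distribution-dependent rates}

The worst marginal can be very misleading. For increasing functions on $[0,1]^2$, an infinite antichain makes $N(t)$ infinite, although many marginals admit polynomial rates. Our second main result compares nearest neighbor with the best classifier for the actual $\mu$. Let
$$S_n(\mu)=\sum_{j\ge1}M_{4^jn}(\mu).$$

\begin{Thm}
For every max-closed $\K$, every $\mu$ and every $n\ge2$, there is a weighted nearest neighbor rule with
$$\sup_{\eta\in\calH}\E\,\calE(h_n)\ \le\ C\,S_n(\mu),$$
and a plain one for which the bound is $C\,S_n(\mu)\log n$.
\label{thm:marginal}
\end{Thm}

In particular, suppose some learning rule has worst-case excess risk at most $An^{-\gamma}$ under $\mu$, for all $n$. Then weighted nearest neighbor achieves $(C/\gamma)An^{-\gamma}$.

The upper bounds in Theorems~\ref{thm:general}--\ref{thm:marginal} are proved for the loss $\int|\hat\eta-\eta|\,d\mu$. For that loss, the lower bounds need only functions $\eta\in\K$ (see Lemma~\ref{lem:assouad}). So the three theorems also hold for estimating a $[0,1]$-valued member of $\K$ in $L^1(\mu)$. They apply, for instance, to isotonic regression on any partial order and to Lipschitz convex regression, under any design. We make no such claim for squared loss.

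\subsection{Smoothness with respect to probability mass}

When the peak number grows polynomially, a single value of $k$ suffices, and the reason is a version of (\ref{eq:smooth}).

\begin{Thm}
Let $\K$ be max-closed, with $N(t)\le At^{-D}$ for all $t\le1$, where $D>1$. Put $\alpha=1/D$. For every $\mu$ and all $1\le k\le n/2$, there is a metric in which, with $q=2k/n$, every $\eta\in\calH$ satisfies
$$\int|\eta(B_q(x))-\eta(x)|\,\mu(dx)\ \le\ C_D(Aq)^{\alpha}.$$
In this metric the $k$-NN classifier has $\E\,\calE(h_n)\le C_D\big((Aq)^\alpha+k^{-1/2}\big)$.
\label{thm:smooth}
\end{Thm}

Taking $k$ of order $n^{2\alpha/(2\alpha+1)}$ gives the rate $n^{-\alpha/(2\alpha+1)}$ of~\cite{CD14}. By Theorem~\ref{thm:general}(a), the hypothesis on $N$ holds whenever $M_n=O(n^{-\alpha/(2\alpha+1)})$. Thus, for max-closed classes and $\alpha<1$, this averaged form of (\ref{eq:smooth}) is necessary for that rate, whichever algorithm achieves it.

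Maxima enter even if we start from an arbitrary class $\F$ of $[0,1]$-valued functions. Its \emph{hull} consists of all finite maxima of functions $f+c$, with $f\in\mathrm{conv}(\F\cup-\F)$ and $c\in\R$. The hull is max-closed, because an average of two maxima is the maximum of the pairwise averages.

\begin{Thm}
Let $0<t,p\le1$, and suppose the hull of $\F$ has $N(t)\ge8/(pt)$. Then there is a finitely supported $\mu$ with the following property. For every $x$ in its support and every set $B\subset\X\times[0,1]$ of mass at least $p$, some $f\in\F$ has $|f(B)-f(x)|>t/4$.
\label{thm:converse}
\end{Thm}

Suppose, then, that for each $\mu$ and $p$ some metric makes all members of $\F$ satisfy (\ref{eq:smooth}), with fixed $L$ and $\alpha$. Choosing $Lp^\alpha=t/4$ shows that the hull has $N(t)=O(t^{-1-1/\alpha})$. For example, the hull of the linear functions on a ball in $\R^d$ has peak number of order $t^{-d/2}$. So even linear functions force $1/\alpha\ge d/2-1$, whatever the metric.

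\subsection{Margin bounds}

Balance controls the bias only on average, which is not enough to exploit a margin. If both $\eta$ and $-\eta$ lie in $\K$, we can dispense with balance and bound the tail of the bias.

\begin{Thm}
Let $\K$ be as in Theorem~\ref{thm:smooth}, and let $\beta\ge0$. For every $\mu$ and $n\ge3$ there are a metric and a value of $k$ such that the following holds. If $\pm\eta\in\K$ and $\mu(0<|\eta-1/2|\le t)\le C_ot^\beta$ for all $t>0$, then the $k$-NN classifier has
$$\E\,\calE(h_n)\ \le\ C'\Big(\frac{\log n}{n}\Big)^{(1+\beta)/(2+\beta+D)},$$
where $C'$ depends only on $A,D,\beta,C_o$.
\label{thm:margin}
\end{Thm}

By Lemma~\ref{lem:convex}, this applies with $D=d/2$ to functions with Lipschitz gradient on a ball in $\R^d$, $d\ge3$. The exponent is then $2(1+\beta)/(4+2\beta+d)$. This is the minimax exponent found by Audibert and Tsybakov~\cite{AT07} for marginals whose density is not bounded below. They attain it by minimizing empirical risk over a net of the function class.

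\section*{Appendix: Analysis}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

\subsection{Balanced plans}

In this section and the next, the instance space is finite and $\mu$ gives positive mass to each point. Inner products and norms are those of $L^2(\mu)$. We fix a convex set $\F\subset\K$ containing $0$, and restrict its members to the finite space.

A \emph{density} is a function $w\ge0$ with $\ip w1=1$. Its \emph{shortfall} at $x$ is
$$b(x,w)=\sup_{f\in\F}\big(f(x)-\ip wf\big)\ \in[0,1].$$
This is convex and continuous in $w$. A \emph{menu} assigns to each $x$ a compact set of \emph{options} $(w,c)$, where $w$ is a density and $c\ge0$ is a price. We use three menus.
\begin{itemize}
\item The \emph{mass-$p$ menu}, for $0<p\le1$, offers $(w,0)$ for every $w\le1/p$.
\item The \emph{plain menu} offers $(w,k^{-1/2})$ for every $k\in\{1,\dots,n\}$ and $w\le n/k$.
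\item The \emph{weighted menu} offers $(w,\|w\|/\sqrt n)$ for every $w$.
\end{itemize}
The first two also allow $x$ to \emph{abstain}, by taking the point mass at $x$ at price $1$. Thus all three offer the point mass.

A \emph{plan} is a finitely valued random triple $(x,w,c)$ in which $x\sim\mu$ and $(w,c)$ is an option at $x$. Its \emph{cost} is $\E[b(x,w)+c]$. It is \emph{balanced} if $\E w$ is the constant function $1$.

\begin{Lem}
In a balanced plan, $\E|\ip w\eta-\eta(x)|\le4\,\E b(x,w)$ whenever $\eta$ is a constant plus a difference of two members of $\F$.
\label{lem:balance}
\end{Lem}
\begin{proof}
For $f\in\F$, balance says that $f(x)-\ip wf$ has mean zero. Its mean absolute value is therefore twice the mean of its positive part, and the positive part is at most $b(x,w)$.
\end{proof}

For a function $v$ on the finite space, define
$$u_v(x)=\min_{(w,c)}\big[b(x,w)+c+\ip wv\big]-v(x),$$
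where the minimum is over the options at $x$. If abstention is allowed then $u_v\le1$.

\begin{Lem}
If $\int u_v\,d\mu\le J$ for every $v$, there is a balanced plan of cost at most $J$.
\label{lem:duality}
\end{Lem}
\begin{proof}
The pairs $(\E w,\text{cost})$ arising from plans form a compact convex set: it is the $\mu$-weighted sum of the convex hulls of the compact sets $\{(w,b(x,w)+c)\}$. Suppose it misses the ray $\{1\}\times(-\infty,J]$. Strict separation gives $v$ and $\lambda\ge0$ such that every plan satisfies
$$\ip{\E w}v+\lambda\cdot\text{cost}\ >\ \ip1v+\lambda J.$$
The plan consisting of point masses is balanced, so $\lambda\neq0$, and we may take $\lambda=1$. The plan that picks a minimizing option at each $x$ now gives $\int u_v\,d\mu>J$, a contradiction.
\end{proof}

\subsection{Peaks}

Fix $v$. Call $x$ a \emph{$(t,p)$-peak} if there is $f_x\in\F+\R$ with
$$f_x(x)=v(x)\qquad\text{and}\qquad\mu(f_x>v-t)\le p.$$

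\begin{Lem}
Let $t>0$ and $0<p\le1$.
\begin{enumerate}
\item[(a)] If $b(x,w)+\ip wv-v(x)>t$ for every density $w\le1/p$, then $x$ is a $(t,p)$-peak.
\item[(b)] The set of $(t,p)$-peaks has mass at most $2pN(t)$.
\end{enumerate}
\label{lem:peaks}
\end{Lem}
\begin{proof}
(a) The densities $w\le1/p$ form a compact convex set, and $\F$ is convex. By the minimax theorem, a single $f\in\F$ satisfies $f(x)-v(x)-\ip w{f-v}>t$ for all such $w$. Add a constant to $f$ so that $f(x)=v(x)$; then $\ip w{f-v}<-t$. If the set $\{f>v-t\}$ had mass at least $p$, the uniform density on it would violate this inequality.

(b) Write $x\to y$ if $f_x(y)>v(y)-t$, and note that $x\to x$. Each peak points to a set of mass at most $p$. Hence, for any nonempty set $E$ of peaks,
$$\sum_{y\in E}\mu(y)\,\mu\{x\in E\mid x\to y\}\ \le\ p\,\mu(E).$$
So some $y\in E$ is pointed to by a subset of $E$ of mass at most $p$. Select $y$, and delete from $E$ all points related to it in either direction. This removes mass at most $2p$. Start with the set of all peaks and repeat until nothing is left. Distinct selected points $x,y$ satisfy $f_x(y)\le v(y)-t=f_y(y)-t$, which is (\ref{eq:peaks}). Therefore at most $N(t)$ points are selected.
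\end{proof}

\begin{Lem}
The mass-$p$ menu has a balanced plan of cost at most $\int_0^1\min(1,2pN(t))\,dt$. The plain menu has a balanced plan of cost at most $7t_n$.
\label{lem:cost}
\end{Lem}
\begin{proof}
In both cases $\int u_v\,d\mu\le\int_0^1\mu(u_v>s)\,ds$, and by Lemma~\ref{lem:duality} it is enough to bound this for every $v$. For the mass-$p$ menu, Lemma~\ref{lem:peaks} gives $\mu(u_v>s)\le2pN(s)$.

For the plain menu, let $4/\sqrt n\le s\le1$ and $k=\lceil4/s^2\rceil$. Then $k\le5/s^2\le n$ and $k^{-1/2}\le s/2$. By Lemma~\ref{lem:peaks}(a),
\begin{equation}
u_v(x)>s\quad\Longrightarrow\quad x\text{ is a }\Big(\frac s2,\frac5{ns^2}\Big)\text{-peak}.
\label{eq:plainpeak}
\end{equation}
Since $N$ is nonincreasing, the definition of $t_n$ gives $N(t)\le nt_n^2$ for $t_n<t\le1$. So $\mu(u_v>s)\le10t_n^2/s^2$ for $4t_n\le s\le 1$, and the integral is at most $4t_n+2.5t_n$.
\end{proof}

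\subsection{Proof of Theorem~\ref{thm:program}}

Condition on $X_0,\dots,X_n$. Apply Lemma~\ref{lem:cost} to the index set $\{0,\dots,n\}$ with the uniform measure, with $\F=\K$ and with $n+1$ in place of $n$. From the resulting plan for the plain menu, form $W_{ij}=\E[w(j)\mid x=i]/(n+1)$. Balance makes $W$ doubly stochastic. For each option, the probability vector $w/(n+1)$ has Euclidean norm at most the price. By convexity, the minimum of (\ref{eq:program}) is at most $7(n+1)t_{n+1}\le7(n+1)t_n$.

Now let $W$ be the minimizer, with rows $W_i$. It is unique, because the Euclidean norm is strictly convex on the probability simplex. It is therefore equivariant under permutations of the points. Put $\hat\eta=1/2+\sum_{j\ge1}W_{0j}(Y_j-1/2)$. Given the points,
$$\E|\hat\eta-\eta(X_0)|\ \le\ \Big|\sum_jW_{0j}\eta(X_j)-\eta(X_0)\Big|+\frac{W_{00}}2+\frac{\|W_0\|_2}2 .$$
The last two terms sum to at most $\|W_0\|_2$. By exchangeability, the expected bound is unchanged if we average it over all rows. Lemma~\ref{lem:balance} then gives $\E|\hat\eta-\eta(X_0)|\le28t_n$. Finally, any rule that thresholds an estimate at $1/2$ satisfies
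\begin{equation}
\calE(h_n)\ \le\ 2\int|\hat\eta-\eta|\,d\mu,
\label{eq:plugin}
\end{equation}
since it can disagree with the Bayes rule only where $|\eta-1/2|\le|\hat\eta-\eta|$.

\subsection{A family of hard problems, and proof of Theorem~\ref{thm:general}(a)}

We return to the original space $\X$. Given $g_1,\dots,g_m\in\K$ and $s_1,\dots,s_m>0$, define
$$g=\max_ig_i,\qquad \phi_i=\min\Big(s_i,\ \big(g_i-\max_{j\ne i}g_j\big)_+\Big),$$
with $\phi_1=s_1$ if $m=1$. Thus $\phi_i$ is the amount by which $g$ drops when $g_i$ alone is lowered by $s_i$. The sets $\{\phi_i>0\}$ are disjoint. Let $s(y)=s_i$, where $i$ is the first index with $g_i(y)=g(y)$.

\begin{Lem}
Let $0<\epsilon\le n^{-1/2}$ and $P=\sum_i\epsilon^2/s_i$. Suppose that
$$\int\phi_i\,d\mu\ge\frac{\epsilon^2}{2s_i}\ \text{ for all }i,\qquad\int s\,d\mu\le2P,\qquad s\le6\ \text{ everywhere}.$$
Then $M_n(\mu)\ge P/128$. Moreover, the minimax $L^1(\mu)$ risk over $[0,1]$-valued $\eta\in\K$ is at least $P/256$.
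\label{lem:assouad}
\end{Lem}
\begin{proof}
We follow Assouad's method. For $\sigma\in\{0,1\}^m$ and $\kappa=1/32$, put
$$g_\sigma=\max_i(g_i-\sigma_is_i),\qquad\eta_\sigma=\tfrac12+\kappa(g_\sigma-g_{1-\sigma}).$$
We have $g-s\le g_\sigma\le g$ and $\kappa g_\sigma\in\K$. So $\eta_\sigma$ lies in $\calH$ and takes values in $[1/4,3/4]$. On $\{\phi_i>0\}$ we have $g_\sigma=g$ if $\sigma_i=0$, and $g_\sigma\le g-\phi_i$ if $\sigma_i=1$. On this set, therefore, the Bayes label is $1-\sigma_i$ and $|2\eta_\sigma-1|\ge2\kappa\phi_i$.

Draw $\sigma$ uniformly. Let $\mathrm{TV}_i$ and $\mathrm{KL}_i$ be the total variation distance and the relative entropy between the laws of the training set under the two values of $\sigma_i$, with the other coordinates fixed. The losses of any classifier on $\{\phi_i>0\}$ under these two problems sum to at least $2\kappa\int\phi_i\,d\mu$. Hence every rule has average excess risk at least
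\begin{equation}
\kappa\sum_i(1-\E\,\mathrm{TV}_i)\int\phi_i\,d\mu\ \ge\ \frac{\kappa P}2\Big(1-\sum_i\pi_i\,\E\,\mathrm{TV}_i\Big),\qquad\pi_i=\frac{\epsilon^2}{s_iP}.
\label{eq:assouad}
\end{equation}

It remains to bound the distances. Let $\Delta_i(y)$ be the drop in $g_\sigma(y)$ when $\sigma_i$ changes from $0$ to $1$. Then $0\le\Delta_i(y)\le\min(s_i,s(y))$. If $\Delta_i(y)>0$, every other index $j$ with $g_j(y)\ge g_i(y)$ must have $\sigma_j=1$. When $g_i(y)$ is the $r$th largest of the $m$ values, this has probability at most $2^{1-r}$. Summing over $r$,
$$\sum_i\frac1{s_i}\,\E\int\Delta_i^2\,d\mu\ \le\ 2\int s\,d\mu\ \le\ 4P.$$
The change in $\eta_\sigma$ is $\kappa$ times a sum of two terms, each distributed as $\Delta_i$. Bernoulli laws with means $a,a'\in[1/4,3/4]$ have relative entropy at most $\frac{16}3(a-a')^2$. Thus
$$\sum_i\pi_i\,\E\,\mathrm{KL}_i\ \le\ \frac{16n}3\cdot4\kappa^2\cdot\frac{\epsilon^2}P\cdot4P\ \le\ \frac1{12}.$$
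The $\pi_i$ sum to one, so the inequalities of Pinsker and Jensen give $\sum_i\pi_i\E\,\mathrm{TV}_i\le1/2$. Then (\ref{eq:assouad}) is at least $P/128$.

For the second claim, fix $x_o\in\X$ and use $\eta_\sigma=1/2+\kappa(g_\sigma-g(x_o))$. These functions lie in $\K$, take values in $[1/4,3/4]$, and obey the same bound on relative entropy. Flipping $\sigma_i$ changes them by at least $\kappa\phi_i$ on $\{\phi_i>0\}$, so the $L^1$ risk is at least half of (\ref{eq:assouad}).
\end{proof}

To prove Theorem~\ref{thm:general}(a), take $t\le1$ with $N(t)\ge nt^2$. Choose $m=\lceil nt^2\rceil$ points and functions satisfying (\ref{eq:peaks}), and let $\mu$ be uniform on the points. Apply Lemma~\ref{lem:assouad} with $g_i=f_i$, $s_i=t$ and $\epsilon^2=t^2/m$. Here $\int\phi_i\,d\mu=t/m$ and $P=t$, so the hypotheses hold and $M_n(\mu)\ge t/128$. Now take the supremum over $t$.

\subsection{Covers}

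For a fixed $\mu$, the peak number must be replaced by a quantity that accounts for probability mass. Let $\G\subset\K$ be finite and nonempty, with upper envelope $\Gamma=\max_{f\in\G}f$. A \emph{cover} of $\G$ is a nonempty list of distinct $f_i\in\G$ together with numbers $s_i>0$. Its \emph{$\epsilon$-cost} is
\begin{equation}
\int(\Gamma-g)\,d\mu+\sum_i\frac{\epsilon^2}{s_i},\qquad\text{where }g=\max_i(f_i-s_i).
\label{eq:cover}
\end{equation}

\begin{Lem}
Every such $\G$ has a cover whose $n^{-1/2}$-cost is at most $384\,S_n(\mu)$.
\label{lem:cover}
\end{Lem}
\begin{proof}
For $\epsilon\le1$, let $Q(\epsilon)$ be the least $\epsilon$-cost. To see that it is attained, let $s_i=\infty$ stand for an omitted function. The cost is then continuous, and bounded cost keeps every $s_i$ away from $0$ and $\min_is_i$ bounded. Fix an optimal cover, and let $P(\epsilon)$ be the second term of (\ref{eq:cover}). We check the hypotheses of Lemma~\ref{lem:assouad} for $g_i=f_i-s_i$.
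\begin{itemize}
\item Doubling $s_i$ raises the first term by $\int\phi_i\,d\mu$ and lowers the second by $\epsilon^2/(2s_i)$. By optimality, $\int\phi_i\,d\mu\ge\epsilon^2/(2s_i)$.
\item Halving all the $s_i$ lowers the first term by at least $\frac12\int s\,d\mu$ and raises the second by $P(\epsilon)$. So $\int s\,d\mu\le2P(\epsilon)$.
\item A single function that equals $\Gamma$ at some point, with $s_1=\epsilon$, shows that $Q(\epsilon)\le2+2\epsilon\le4$. In the optimal cover, $\Gamma-g$ thus has mean at most $4$, and it varies by at most $2$. Hence $s\le\Gamma-g\le6$.
\end{itemize}
It follows that $P(2^{-j}n^{-1/2})\le128\,M_{4^jn}(\mu)$ for every $j$.

Evaluating at $\epsilon$ the cover that is optimal for $\epsilon/2$ gives
$$Q(\epsilon)\le Q(\epsilon/2)+3P(\epsilon/2).$$
Using all of $\G$ with $s_i=\epsilon$ gives $Q(\epsilon)\le(1+|\G|)\epsilon$, which tends to $0$ with $\epsilon$. Therefore $Q(n^{-1/2})\le3\sum_{j\ge1}P(2^{-j}n^{-1/2})\le384\,S_n(\mu)$.
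\end{proof}

Taking $\G=\{0\}$ shows in particular that
\begin{equation}
384\,S_n(\mu)\ \ge\ 2/\sqrt n.
\label{eq:root}
\end{equation}

We pass from $\X$ to a finite space as follows. Let $\F_o\subset\K$ be a finite set containing $0$, and let $\delta>0$. Split $\X$ into finitely many measurable cells, on each of which every member of $\F_o$ varies by at most $\delta$. Pick one point from each cell of positive mass, and give it the mass of its cell. We call this finite space, with $\F=\mathrm{conv}(\F_o)$, a \emph{$\delta$-model}. Functions on the model are identified with step functions on $\X$, and null cells are ignored.

\begin{Lem}
Let $n\ge2$ and $Q=384\,S_n(\mu)+2\delta$. On any $\delta$-model, the weighted menu has a balanced plan of cost at most $Q$, and the plain menu has one of cost at most $CQ\log n$.
\label{lem:marginalcost}
\end{Lem}
\begin{proof}
Put $\epsilon=n^{-1/2}$. For a finite $\G\subset\F+\R$, both $\Gamma$ and $g$ vary by at most $\delta$ on each cell. By Lemma~\ref{lem:cover}, $\G$ has a cover whose $\epsilon$-cost, computed on the model, is at most $Q$. We now work on the model. Fix $v$; by Lemma~\ref{lem:duality} it suffices to bound $\int u_v\,d\mu$.

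\emph{The weighted menu.} By the minimax theorem,
$$u_v(x)=\max_{f\in\F}\Big[f(x)+\min_w\big(\epsilon\|w\|-\ip w{f-v}\big)\Big]-v(x).$$
The bracket is unchanged when a constant is added to $f$. Choose a maximizer $f_x$, shifted so that the inner minimum is zero. Then $u_v(x)=f_x(x)-v(x)$, and by homogeneity $\ip w{f_x-v}\le\epsilon\|w\|$ for all $w\ge0$. Taking $w=(f_x-v)_+$ gives $\|(f_x-v)_+\|\le\epsilon$.

Take a cover of $\G=\{f_x\}$ of cost at most $Q$. Since $a-s\le a_+^2/(4s)$ for all real $a$ and $s>0$,
$$u_v\ \le\ \Gamma-v\ =\ (\Gamma-g)+\max_i(f_i-v-s_i)\ \le\ (\Gamma-g)+\sum_i\frac{(f_i-v)_+^2}{4s_i}.$$
The integral of the right side is at most $Q$.

\emph{The plain menu.} Let $E$ be the set of $(t,p)$-peaks, which we may assume nonempty. Take a cover of cost at most $Q$ of their witnesses $\{f_x\mid x\in E\}$. Then $\Gamma\ge v$ on $E$. The set where $\Gamma-g\ge t$ has mass at most $Q/t$. At any other point $y\in E$, an index attaining $g(y)$ has $s_i<t$ and $f_i(y)>v(y)-t$. At most $Qt/\epsilon^2$ indices have $s_i<t$, and each accounts for mass at most $p$. So
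$$\mu(E)\le Q/t+pQt/\epsilon^2.$$
By (\ref{eq:root}) we have $2Q\ge4\epsilon$. So (\ref{eq:plainpeak}) gives $\mu(u_v>s)\le5Q/s$ for $2Q\le s\le1$. Integrating over $s$ gives $\int u_v\,d\mu\le2Q+5Q\log n$.
\end{proof}

\subsection{From plans to metrics}
\label{sec:metric}

A plan may let $x$ use $y$ without letting $y$ use $x$, whereas a metric is symmetric. We get around this by assigning levels to the points, and letting each point draw its neighbors from the next level.

\begin{Lem}
Let $T$ be a finite set with integer levels $l(x)$. Let $\omega:T\times T\to[0,\infty)$ vanish at $(x,y)$ unless $l(y)>l(x)$. Then there are a map $\Phi:T\to\R^{|T|}$, radii $r(x)$ and a number $\theta>0$ such that
$$\big(r(x)-\|\Phi(x)-\Phi(y)\|\big)_+=\theta\,\omega(x,y)\qquad\text{for all }x\ne y.$$
\label{lem:metric}
\end{Lem}
\begin{proof}
By rescaling, assume $\omega\le1$. Put $r(x)=1-\theta\,l(x)$ and, for $x\ne y$,
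$$\rho(x,y)=1-\theta\big(\min(l(x),l(y))+\omega(x,y)+\omega(y,x)\big).$$
If $l(y)\ge l(x)$, then $\rho(x,y)=r(x)-\theta\omega(x,y)$. If $l(y)<l(x)$, then $\omega(x,y)=0$ and $\rho(x,y)\ge r(x)$. At $\theta=0$ these are the distances of a regular simplex, whose Gram matrix relative to one vertex is positive definite. That matrix remains positive definite for small $\theta>0$, so $\rho$ is Euclidean.
\end{proof}

\paragraph{The construction.} Under the hypotheses of each remaining upper bound, $\K$ is totally bounded in $L^2(\mu)$ modulo constants (Lemma~\ref{lem:compact}; Theorem~\ref{thm:marginal} is trivial if $S_n(\mu)=\infty$). Let $\delta=1/(4n^2)$, and take a $\delta$-model in which $\F_o$ is a $\delta$-net of $\K$ modulo constants. Every $\eta\in\calH$ then satisfies $\|\eta-\bar\eta\|\le n^{-2}$, where $\bar\eta$ is a function on the model equal to a constant plus a difference of two members of $\F_o$.

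From $Z$ extract independent variables $\ell,U,V$, where $\Pr(\ell=l)=2^{-l}$ for $l\ge1$ and $U,V$ are uniform on $[0,1]$. We need only that $Z$ is uniform on each cell. So if $\mu$ has no atoms, $Z$ can be a function of the instance.

Fix a last level $\Lambda$, and a plan for each level $l\le\Lambda$. A query $x$ of level $l\le\Lambda$ uses its $U$ to draw an option $(w,c)$ from the $l$th plan, conditioned on its cell. Call the query \emph{idle} if it abstains or if its level exceeds $\Lambda$, and in that case put $\omega(x,\cdot)=0$. Otherwise define
$$\omega(x,y)=\begin{cases}1(\ell_y=l+1)\;w(y)&\text{for the weighted menu,}\\[2pt]1(\ell_y=l+1)\;1\big(V_y\le p\,w(y)\big)&\text{for the other two menus.}\end{cases}$$
In the second line, $1/p$ is the bound on $w$ in the chosen option; for the plain menu, $p=1/(nc^2)$. In that case $\omega(x,\cdot)$ is the indicator of a set of mass $q=2^{-l-1}p$, which we call the \emph{neighborhood} of $x$.

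Plans are finitely valued. So there is a finite partition of the augmented space such that $\omega$ and $\min(\ell,\Lambda+1)$ depend on their arguments only through the parts containing them. Refine it until every part has mass at most $n^{-2}$, and apply Lemma~\ref{lem:metric} to the set of parts. This defines the metric.

The weighted rule uses the radii from that lemma. The plain rule uses $k(x)=\lceil nq/2\rceil$, and any value at idle queries. Outside the part containing $x$, the points closest to $x$ are exactly those of its neighborhood, and they are all at the same distance.

Let $\tilde\omega$ be $\omega(x,\cdot)$ normalized to have integral one. By construction, $\ip{\tilde\omega}{\bar\eta}=\ip w{\bar\eta}$. The Cauchy--Schwarz inequality then gives
\begin{equation}
|\ip{\tilde\omega}\eta-\eta(x)|\ \le\ |\ip w{\bar\eta}-\bar\eta(x)|+\frac{\|\tilde\omega\|}{n^2}+|\eta(x)-\bar\eta(x)|.
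\label{eq:bias}
\end{equation}

\begin{Lem}
At any query that is not idle, $\E|\hat\eta(x)-\ip{\tilde\omega}\eta|\le2\|\tilde\omega\|/\sqrt n+1/n$.
\label{lem:noise}
\end{Lem}
\begin{proof}
With probability at least $1-1/n$, no training point lies in the same part as $x$. On this event, $\hat\eta(x)$ equals one of the following two estimates.

In the weighted case it is $\xi/\zeta$, where $\xi=\frac1n\sum_i\tilde\omega(X_i)Y_i$ and $\zeta=\frac1n\sum_i\tilde\omega(X_i)$, with $0/0=1/2$. This ratio lies in $[0,1]$, so it differs from $\xi$ by at most $|\zeta-1|$. The variables $\xi$ and $\zeta$ have means $\ip{\tilde\omega}\eta$ and $1$, and standard deviations at most $\|\tilde\omega\|/\sqrt n$.

In the plain case, $\|\tilde\omega\|=q^{-1/2}$. By the Chernoff bound, the neighborhood contains at least $k(x)$ training points except with probability $e^{-nq/8}$. The estimate is then the mean label of the first $k(x)$ of them. These labels are independent with mean $\ip{\tilde\omega}\eta$. The expected error is thus at most $e^{-nq/8}+(2nq)^{-1/2}\le2(nq)^{-1/2}$.
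\end{proof}

\subsection{Proofs of Theorems~\ref{thm:general}(b) and \ref{thm:marginal}}

Take $\Lambda=\lceil\log_2n\rceil$. At every level use the same balanced plan, of cost $J$, for the plain or the weighted menu. For either menu, a query of level $l$ that is not idle has
$$\|\tilde\omega\|/\sqrt n=2^{(l+1)/2}c .$$
Also $\sum_{l\ge1}2^{-l}2^{(l+1)/2}<3.5$. An abstaining query has error at most $1$, which is its price. The levels above $\Lambda$ have total mass at most $1/n$. Combining (\ref{eq:bias}) with Lemmas~\ref{lem:balance} and~\ref{lem:noise},
$$\E\int|\hat\eta-\eta|\,d\mu\ \le\ 4\,\E b(x,w)+3\cdot3.5\,\E c+\frac3n\ \le\ 11J+\frac3n .$$
Now apply (\ref{eq:plugin}). Theorem~\ref{thm:general}(b) follows from Lemma~\ref{lem:cost} and $t_n\ge n^{-1/2}$. Theorem~\ref{thm:marginal} follows from Lemma~\ref{lem:marginalcost} and (\ref{eq:root}).

\subsection{Proofs of Theorems~\ref{thm:smooth} and \ref{thm:converse}}

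For Theorem~\ref{thm:smooth}, note that $A\ge N(1)\ge1$. The claim is trivial unless $q\le1/4$. Put $p_l=2^{l+1}q$, and let $\Lambda$ be the largest $l$ with $p_l\le1$. The levels above $\Lambda$ have total mass $2^{-\Lambda}<4q$. At level $l\le\Lambda$, use a balanced plan for the mass-$p_l$ menu. By Lemma~\ref{lem:cost}, its cost can be made at most
$$J_l=\frac D{D-1}(2Ap_l)^{\alpha}.$$
Every neighborhood now has mass $q$, so the plain rule uses the same $k$ at every query. Since $\alpha<1$, we have $\sum_l2^{-l}J_l\le C_D(Aq)^\alpha$.

If $x$ is not idle, then $B_q(x)$ consists of its neighborhood and its own part, which has mass at most $n^{-2}$. Hence $\eta(B_q(x))$ is within $1/n$ of $\ip{\tilde\omega}\eta$. By (\ref{eq:bias}) and Lemma~\ref{lem:balance},
$$\int|\eta(B_q(x))-\eta(x)|\,\mu(dx)\ \le\ 4\sum_l2^{-l}J_l+4q+\frac3n\ \le\ C_D(Aq)^\alpha .$$
Lemma~\ref{lem:noise} adds $O(k^{-1/2})$ to the $L^1$ error, and (\ref{eq:plugin}) completes the proof.

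For Theorem~\ref{thm:converse}, take at least $8/(pt)$ points and functions satisfying (\ref{eq:peaks}). Each $f_i$ is a maximum; replace it by a term that attains this maximum at $x_i$. Then (\ref{eq:peaks}) still holds, and $f_i\in\mathrm{conv}(\F\cup-\F)+\R$. The numbers $v_i=f_i(x_i)$ satisfy $v_j\ge f_i(x_j)+t\ge v_i-1+t$ for $i\ne j$, so they lie in an interval of length $1-t$. Some interval of length $t/4$ therefore contains at least $2/p$ of them. Let $\mu$ be uniform on the corresponding points.

For any two of these points, $f_i(x_j)\le v_j-t\le v_i-3t/4$. A set $B$ of mass at least $p$ has at most half of its mass at $x_i$. So $f_i(x_i)-f_i(B)\ge3t/8$. By linearity, some $f\in\F$ has $|f(x_i)-f(B)|\ge3t/8$.

\subsection{Proof of Theorem~\ref{thm:margin}}

Take $k=\lceil(n/\log n)^{2/(2+\beta+D)}\rceil$ and $t=k^{-1/2}$. Define $q$, $p_l$ and $\Lambda$ as in the proof of Theorem~\ref{thm:smooth}. We may assume $q\le1/4$, since this fails only for bounded $n$. Below, $C'$ may change from line to line.

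In the construction of Section~\ref{sec:metric}, let $\F_o$ be a net of $\K\cap(-\K)$ with $\F_o=-\F_o$. Then $\bar\eta$ can be taken in $\F_o+\R$, and $|\ip w{\bar\eta}-\bar\eta(x)|\le b(x,w)$. At level $l$, each point simply uses a density $w\le1/p_l$ that minimizes $b(x,w)$; we do not ask for balance. Write $b$ for this minimum, and put $b=0$ at idle queries, which have mass less than $4q$. Lemma~\ref{lem:peaks} with $v=0$ gives, for $s\le1$,
$$\mu(b>s)\ \le\ \sum_{l\le\Lambda}2^{-l}\cdot2p_lN(s)\ \le\ 4\Lambda qAs^{-D}.$$
Since $D>1$ and $\Lambda\le\log_2n$, we get $\int b\,1(b>t)\,d\mu\le C'q\,t^{1-D}\log n$.

Now consider only queries that are not idle. Let $a(x)=|\ip{\tilde\omega}\eta-\eta(x)|$ and $\Delta(x)=|\eta(x)-1/2|$. By (\ref{eq:bias}), $a\le b+b'$ for a function $b'\ge0$ with integral at most $2/n$. So $a\,1(a>2t)\le2b\,1(b>t)+2b'$. The queries with $\Delta\le2a$ therefore contribute at most
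$$8t\,\mu(0<\Delta\le4t)+4\int a\,1(a>2t)\,d\mu\ \le\ C'\big(t^{1+\beta}+q\,t^{1-D}\log n\big)$$
to the excess risk. The idle queries contribute at most $4q$, which is absorbed in this bound.

At a query with $\Delta>2a$, the proof of Lemma~\ref{lem:noise} and Hoeffding's inequality bound the probability of disagreeing with the Bayes rule by $1/n+e^{-k/4}+e^{-k\Delta^2/2}$. Split these queries into the set $\{\Delta\le t\}$ and the shells $\{2^{j-1}t<\Delta\le2^jt\}$, $j\ge1$. The margin condition bounds their contribution by $1/n+C't^{1+\beta}$. Finally, our choice of $k$ gives $q\,t^{1-D}\log n\le C't^{1+\beta}$, and the theorem follows.

\subsection{Additional technical lemmas}

\begin{Lem}
Suppose that $N(t)<\infty$ for all $t>0$, or that $S_n(\mu)<\infty$ for some $n$. Then the $[0,1]$-valued members of $\K$ form a totally bounded subset of $L^2(\mu)$.
\label{lem:compact}
\end{Lem}
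\begin{proof}
Fix $\epsilon>0$. There is $R<\infty$ such that every $(\epsilon/4)$-model has a balanced plan with $\E b\le\epsilon$ and $\Pr(\|w\|>R)\le\epsilon$. In the first case, use the mass-$p$ menu with $R=p^{-1/2}$; the bound of Lemma~\ref{lem:cost} tends to $0$ with $p$ by dominated convergence. In the second, use Lemma~\ref{lem:marginalcost} for the weighted menu at sample size $n'=4^jn$, with $j$ large and $R=\sqrt{n'}$.

Given $[0,1]$-valued $f_1,\dots,f_m\in\K$, take such a model and plan for $\F_o=\{0,f_1,\dots,f_m\}$. The operator $Tf=1(\|w\|\le R)\ip wf$ maps functions on the model to square-integrable random variables. Its Hilbert--Schmidt norm is at most $R$, so at most $R^2/\epsilon^2$ of its singular values exceed $\epsilon$. The image of the unit ball can thus be split into sets of diameter at most $3\epsilon$, whose number depends only on $R$ and $\epsilon$.

As in Lemma~\ref{lem:balance}, $\E|Tf_i-f_i(x)|\le3\epsilon$. If $m$ exceeds the number of sets, two of the $f_i$ are within $9\epsilon$ of each other in $L^1$ on the model, and within $10\epsilon$ in $L^1(\mu)$. This proves total boundedness in $L^1(\mu)$, which for $[0,1]$-valued functions implies it in $L^2(\mu)$.
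\end{proof}

\begin{Lem}
Let $\X$ be the Euclidean ball of radius $1/2$ about the origin of $\R^d$. Let $\K$ consist either of the convex $1$-Lipschitz functions, or of the $1$-Lipschitz functions $f$ for which $f+\|\cdot\|^2/2$ is convex. Then for $0<t\le1$,
$$(8t)^{-d/2}\ \le\ N(t)\ \le\ (9/t)^{d/2}.$$
\label{lem:convex}
\end{Lem}
\begin{proof}
Condition (\ref{eq:peaks}) is unchanged when the same function is added to every $f_i$. For the upper bound we may therefore assume that the $f_i$ are convex and $(3/2)$-Lipschitz. Let $z_i$ be a subgradient of $f_i$ at $x_i$ with $\|z_i\|\le3/2$. For $i\neq j$,
$$f_j(x_j)-t\ \ge\ f_i(x_j)\ \ge\ f_i(x_i)+z_i\cdot(x_j-x_i).$$
Adding the same inequality with $i$ and $j$ exchanged gives $(z_i-z_j)\cdot(x_i-x_j)\ge2t$. The points $x_i+z_i$ are thus $\sqrt{8t}$-separated, and they lie in a ball of radius $2$. Comparing volumes, there are at most $(1+4/\sqrt{8t})^d\le(9/t)^{d/2}$ of them.

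For the lower bound, a maximal $\sqrt{2t}$-separated set $\{x_i\}\subset\X$ has at least $(8t)^{-d/2}$ points. The affine functions $f_i(x)=x_i\cdot x-\|x_i\|^2/2$ satisfy $f_i(x_i)-f_j(x_i)=\|x_i-x_j\|^2/2\ge t$.
\end{proof}

\end{document}
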